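# On the Finite-Time Comparison of Simulated Annealing and Random-Start Local Search for Local Problems on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare simulated annealing with random-start local search in finite time. The costs are sums of bounded local terms on a bounded-degree graph with $n$ vertices, and each move changes one variable. Let $\kappa$ be the least integer such that deleting at most $\varepsilon n$ edges can leave all components with at most $\kappa$ vertices. On every such problem, annealing comes within $O(\varepsilon n)$ of the optimum, in expectation, after $ne^{O(\kappa)}$ steps. Conversely, if $\kappa$ is large, the same graph carries a problem that a single strict descent from a random start solves almost exactly. On that problem annealing, with high probability, stays $\Omega(n)$ above the optimum for $ne^{\Omega(\kappa)}$ steps, whichever uphill moves it accepts. The problem's alphabet and range, and the constants in the lower bound, depend only on the degree and on $\varepsilon$.

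It follows that linear-time annealing matches random-start descent, up to an arbitrarily small cost per variable, on all local problems over a bounded-degree class of graphs if and only if the class is hyperfinite. For classes of connected graphs of unbounded order, we also characterize the nonincreasing schedules whose expected error per variable tends to zero uniformly in $n$ on all local problems.

**Keywords:** Simulated Annealing, Random-Start Local Search, Cooling Schedules, Hyperfinite Graphs, Approximation Schemes

## 1 Introduction

Let $G$ be a graph with vertex set $V$, $|V|=n$, and maximum degree at most $\Delta\ge2$. A solution is an element of $\Omega=\{0,\dots,q-1\}^V$, where $q\ge2$. Two solutions are neighbors if they differ at exactly one vertex. A *local problem of type $(q,r)$* asks for the minimum $\phi^*$ of
$$\phi(x)=\sum_{v\in V}\phi_v(x),$$
where $\phi_v(x)\in[0,1]$ depends only on the values within distance $r$ of $v$. Maximum cut, graph coloring with penalties, spin glasses and image restoration all take this form. We call $\phi(x)-\phi^*$ the *excess* of $x$.

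Jaillet [12] showed that, on a fixed problem and under mild conditions, restarted local search is eventually at least as likely as annealing to have found an optimum (see also [7]). That theorem does not say which method is better on a large problem within a feasible time. We answer this question in the worst case over local costs, for every bounded-degree graph.

Define the *fragmentation number*

> $\kappa_G(\varepsilon)$ = the least $k$ such that $V$ can be partitioned into blocks of at most $k$ vertices, with at most $\varepsilon n$ edges between different blocks.

A class of graphs is *hyperfinite* [6] if, for each $\varepsilon>0$, $\kappa_G(\varepsilon)$ is bounded on the class. Grids of fixed dimension are hyperfinite. So are bounded-degree graphs that are planar or exclude a fixed minor [1, 13]. At the other extreme, expanders have $\kappa_G(\varepsilon)=\Theta(n)$ for small $\varepsilon$.

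The results are as follows.

- The worst-case number of steps per variable that annealing needs to approximate the optimum is exponential in the fragmentation number. The lower bound holds on a problem that is easy for one descent (Theorem 1).
- Annealing keeps up with descent on all local problems in linear time exactly when $\kappa_G(\varepsilon)=O(1)$ for every $\varepsilon$. It does so in polynomial time exactly when $\kappa_G(\varepsilon)=O(\log n)$ for every $\varepsilon$. In both cases it is then an additive approximation scheme (Theorem 2).
- On a hyperfinite class of connected graphs of unbounded order, a nonincreasing schedule works for all local problems, uniformly in $n$, exactly when $T_i\to0$ and $\sum_i e^{-K/T_i}=\infty$ for every $K$. Restarts can need exponential time to catch up (Theorem 3 and Corollary 1).
- On $d$-dimensional grids with large alphabets, the best nonincreasing schedule needs $q^{\Theta(\varepsilon^{-d})}$ steps per variable, in the worst case, to reach expected excess $\varepsilon n$ (Theorem 4).

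These statements concern additive errors and the worst case over costs. They do not decide the comparison for a particular problem, such as maximum cut, on expanders.

### 1.1 Repeated-random-start local search

> **procedure** $\mathcal{RRS}(k)$;
> **repeat** $k$ times
>   draw $x$ uniformly from $\Omega$;
>   **while** some neighbor $y$ of $x$ has $\phi(y)<\phi(x)$ **do** $x:=y$;
> **return** the best solution found.

One pass through the outer loop is a *descent*. Everything below holds for any rule that selects the improving neighbor.

### 1.2 Classical and generalized simulated annealing

For the convergence theory of annealing on a fixed problem, see [8, 11]. Approximation guarantees and lower bounds for particular problems are given in [3, 5, 15]. Algorithms that partition a hyperfinite graph explicitly are given in [9, 13]. Annealing is given no partition.

Each vertex has an independent Poisson clock of rate one. When the clock rings, a uniformly random value is *proposed* for that vertex. *Sweep* $i$ is the time interval $[i-1,i)$. A *schedule* is a sequence $T_1\ge T_2\ge\cdots$ of positive temperatures.

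> **procedure** $\mathcal{SA}(T_1,\dots,T_t)$;
> draw $x$ uniformly from $\Omega$;
> **for** $i:=1$ **to** $t$, and for each proposal of sweep $i$ in turn, **do**
>   let $y$ be $x$ with the proposed change;
>   $x:=y$ with probability $\min\{1,e^{-(\phi(y)-\phi(x))/T_i}\}$;
> **return** $x$.

We write $X_t$ for the solution at time $t$. The main lower bound covers a much larger family of algorithms. Let $\xi_1,\xi_2,\dots$ be independent uniform solutions.

> **procedure** $\mathcal{GSA}(t)$;
> **for** $i:=1$ **to** $t$ **do**
>   **if** $i=1$ or the rule asks for a restart **then** $x:=\xi_i$;
>   **for** each proposal of sweep $i$ in turn **do**
>     let $y$ be $x$ with the proposed change;
>     **if** $\phi(y)\le\phi(x)$ or the rule accepts $y$ **then** $x:=y$.

The rule is arbitrary. It may depend on the problem, on the past, and even on future proposals. Reheating, threshold accepting and adaptive temperatures are therefore included. In contrast with the scheme of [12], proposals are uniform and moves that do not increase the cost are always accepted.

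Several ideas in the proofs come from earlier work. The upper bound uses the decrease of free energy, as Holley [10] did for lattice systems and as Liu et al. [14] did for slowly mixing chains. It combines this with a path estimate of the kind used in [11] and an exchange argument familiar from local search [2]. The lower bound uses the erosion of small sets under weak noise, as in [16, 17].

### 1.3 Notions of elementary step and success

An elementary step is the examination of one proposal or one neighbor. Thus $t$ sweeps take a Poisson number of steps with mean $nt$, and linear time means a bounded number of sweeps. An algorithm *$\varepsilon$-succeeds* if it visits a solution of excess at most $\varepsilon n$. Logarithms are natural.

## 2 Analysis of the algorithms

Put $M=\Delta^{r+1}$, which bounds the size of a ball of radius $r$. Fix an optimal solution $\omega$. For $U\subseteq V$, let $x^U$ agree with $\omega$ on $U$ and with $x$ elsewhere, and let $b(U)$ be the number of edges leaving $U$.

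**Lemma 1** *For all $x$ and $U$ we have $\phi(x^U)\le\phi(x)+2Mb(U)$. For any partition of $V$ with at most $\varepsilon n$ edges between its blocks $B$,*
$$\sum_B\big(\phi(x)-\phi(x^B)\big)\ \ge\ \phi(x)-\phi^*-2M^2\varepsilon n. \tag{1}$$

**Proof:** Let $y$ agree with $x$ on $U$ and with $\omega$ elsewhere. If the ball of radius $r$ around $v$ lies inside $U$ or outside $U$, then $\phi_v(x^U)+\phi_v(y)=\phi_v(x)+\phi_v(\omega)$. Every other ball contains an edge leaving $U$, so there are at most $Mb(U)$ other vertices $v$. Hence
$$\phi(x^U)+\phi(y)\le\phi(x)+\phi^*+2Mb(U),$$
and the first claim follows from $\phi(y)\ge\phi^*$.

A vertex whose ball lies in one block contributes exactly $\phi_v(x)-\phi_v(\omega)$ to the left side of (1). There are at most $M\varepsilon n$ other vertices. Each of them contributes at least $-M$, which is at least $\phi_v(x)-\phi_v(\omega)-2M$. $\square$

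**Lemma 2** *Suppose that $V$ is partitioned into blocks of at most $k$ vertices, with at most $\varepsilon n$ edges between blocks. Suppose that each block can be ordered so that $b(U)\le w$ for all its initial segments $U$; one may always take $w=\Delta k$. Put*
$$\rho(T)=\frac{T\,e^{-2Mw/T}}{2Mk^2q^{k+1}} .$$
*Then, for every schedule and all integers $1\le s\le t$, $\mathcal{SA}$ satisfies*
$$\frac{E\phi(X_t)-\phi^*}{n}\ \le\ 2M^2\varepsilon+4T_s\log q+\exp\Big(-\sum_{i=s}^t\rho(T_i)\Big). \tag{2}$$

**Proof:** For a law $\mu$ on $\Omega$, let $\mathrm{KL}(\mu)\in[0,n\log q]$ be its relative entropy with respect to the uniform law, and put
$$F_T(\mu)=E_\mu\phi+T\,\mathrm{KL}(\mu).$$
Fix $T=1/\beta$ and let $\mu$ be the current law of the algorithm. Put $g(x)=(\mu(x)e^{\beta\phi(x)})^{1/2}$. The flow of probability from $x$ to a neighbor $y$ is
$$f_{xy}=q^{-1}g(x)^2e^{-\beta\max\{\phi(x),\phi(y)\}}.$$
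Let $e_{xy}=(\sqrt{f_{xy}}-\sqrt{f_{yx}})^2$, and let $\mathcal E$ be the sum of $e_{xy}$ over unordered pairs of neighbors. Differentiation gives
$$-\frac{d}{dt}F_T=T\sum_{\{x,y\}}(f_{xy}-f_{yx})\log\frac{f_{xy}}{f_{yx}}\ \ge\ T\mathcal E. \tag{3}$$
Lowering $T$ cannot increase $F_T$ either. So the free energy at the current temperature is nonincreasing throughout the run. Its initial value is the mean cost of a uniform solution, which is at most $\phi^*+n$.

Fix a block $B$, and put $\delta_B(x)=\phi(x)-\phi(x^B)\le Mk$. Let $\mathcal E_B$ be the part of $\mathcal E$ that comes from moves at vertices of $B$. We have
$$\mu(x)\le2\mu(x^B)e^{-\beta\delta_B(x)}+2R(x),\qquad\text{where } R(x)=e^{-\beta\phi(x)}\big(g(x)-g(x^B)\big)^2. \tag{4}$$
Go from $x$ to $x^B$ by changing the vertices of $B$ in order. This path has at most $k$ moves, and by Lemma 1 its cost never exceeds $\phi(x)+2Mw$. By the Cauchy–Schwarz inequality, $R(x)$ is at most $kqe^{2\beta Mw}$ times the sum of $e_{yz}$ along the path. Each pair $\{y,z\}$ lies on the paths of at most $q^k$ solutions $x$. Therefore
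$$\sum_xR(x)\le kq^{k+1}e^{2\beta Mw}\mathcal E_B .$$

Multiply (4) by the positive part of $\delta_B(x)-T|B|\log q$, and sum over $x$. Using $\sum_x\mu(x^B)\le q^{|B|}$ and $ue^{-\beta u}\le T/e$, we obtain
$$E_\mu\delta_B\ \le\ T|B|\log q+\frac{2T}{e}+\frac{T\mathcal E_B}{\rho(T)}\ \le\ 3T|B|\log q+\frac{T\mathcal E_B}{\rho(T)} .$$
Sum over the blocks, and apply (1), (3) and $\mathrm{KL}(\mu)\le n\log q$. This gives
$$F_T-\phi^*\ \le\ (2M^2\varepsilon+4T\log q)\,n-\frac1{\rho(T)}\frac{d}{dt}F_T .$$

Put $u=F_T-\phi^*-(2M^2\varepsilon+4T_s\log q)n$, where $T$ is the current temperature. During each sweep $i\ge s$ we have $u'\le-\rho(T_i)u$. Moreover $u$ has no upward jumps, and $u\le n$ at the start of sweep $s$. Integrating, and using $E_\mu\phi\le F_T$, proves (2). $\square$

**Lemma 3** *A connected graph with maximum degree at most $D$ and at least $m$ vertices can be partitioned into connected sets with sizes in $[m,Dm]$. Each vertex lies in at most $D^{2j}$ connected sets of size $j$.*

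**Proof:** Root a spanning tree. Repeatedly detach the subtree of a deepest vertex whose subtree has at least $m$ vertices. Its size is at most $1+(D-1)(m-1)$, or at most $1+D(m-1)$ if the vertex is the root. If fewer than $m$ vertices remain, add them to the last set detached.

For the second claim, a connected set of size $j$ is traced by a walk of length $2(j-1)$ around one of its spanning trees. $\square$

The next lemma constructs the hard problem. It assumes only that small sets expand.

**Lemma 4** *For every $\Delta$ and $\eta\in(0,1)$ there are positive constants $q,r,D,c_1,k_1$ with the following property. Let $H$ have $n_H$ vertices, maximum degree at most $\Delta$, and components of at most $h$ vertices. Let $k\ge k_1$, and suppose that every set $U$ of at most $k$ vertices has at least $\eta|U|$ edges leaving it. Then $H$ carries a local problem of type $(q,r)$, with $\phi^*=0$, such that:*

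*(i) one descent ends at an optimum with probability at least $1-n_H4^{-c_1k}$, and its expected final cost is at most $n_H4^{-c_1k}$;*

*(ii) for every rule, $\mathcal{GSA}(t)$ visits a solution of cost less than $n_H/(48\Delta)$ with probability at most $4t\min\{h,kD^t\}\,4^{-c_1k}$.*

**Proof:** *Step 1: amplifying the expansion.* Every component of $H$ has more than $k$ vertices. By Lemma 3, partition $H$ into connected *clusters* with between $2$ and $2\Delta$ vertices. Their number $N$ is at least $n_H/(2\Delta)$.

For distinct clusters $u,v$, let $P(u,v)$ be the number of edges between them divided by $4\Delta^2$. Choose the diagonal so that the rows of $P$ sum to one. Then $P$ is symmetric with diagonal entries at least $1/2$, so it is positive semidefinite. A set used as an argument of a matrix denotes the sum over that set. With $\alpha=\eta/(2\Delta^2)$, every set $A$ of at most $k/(2\Delta)$ clusters satisfies $P(A,A^c)\ge\alpha|A|$.

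We apply the usual Cheeger argument [4]. Let $f$ be supported on a set $U$ of at most $k/(2\Delta)$ clusters. Integrating over the level sets of $f^2$, and then using Cauchy–Schwarz, gives
$$\alpha\|f\|^2\le\sum_{\{u,v\}}P(u,v)\,|f(u)^2-f(v)^2|\le\big(2\|f\|^2\langle f,(I-P)f\rangle\big)^{1/2}.$$
So the principal submatrix $P_U$ has its eigenvalues in $[0,1-\alpha^2/2]$.

Choose an integer $R$ with $(1-\alpha^2/2)^R\le1/8$, and put
$$W=P^R,\qquad D=(2\Delta^2+1)^R,\qquad m=\lfloor k/(2\Delta D^2)\rfloor .$$
Choose $c_1$ and $k_1$ so that $m\ge c_1k\ge1$ whenever $k\ge k_1$. Let $\Gamma$ be the graph that joins distinct clusters $u,v$ when $W(u,v)>0$. Write $\bar A$ for $A$ together with its neighb.ors in $\Gamma$, so that $|\bar A|\le D|A|$.

Suppose $|A|\le Dm$. Then $|\bar A|\le k/(2\Delta)$, and every walk of $R$ steps of $P$ from $A$ stays in $\bar A$. Hence $\|W\mathbf 1_A\|\le\sqrt{|A|}/8$. For any set $S$ of clusters this gives $W(A,S)\le\sqrt{|A|\,|S\cap\bar A|}/8$. Consequently,
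$$\text{if } |A|\le Dm \text{ and } W(v,S)\ge\tfrac14 \text{ for all } v\in A,\quad\text{then } |S\cap\bar A|\ge4|A|.\tag{5}$$

*Step 2: the problem.* Put $p=(8D^2)^{-4}$ and $\delta=p/2$. Choose an integer $\Lambda$ with $e^{-\Lambda\delta^2/15}\le p/2$. Then choose a multiple $q$ of $1/\delta$ with $4\Lambda/q\le p/2$, and let $J=\{1,\dots,\delta q\}$.

Select two vertices in each cluster $v$, and denote their values by $a_v$ and $b_v$. The other variables do not affect the cost. Let $S=\{v:a_v=0\}$ and let $Z$ be its complement. Define
$$g_v=\begin{cases}0&\text{if } a_v=0,\text{ or if } a_v\in J\text{ and } b_v\in J,\\ 2&\text{otherwise,}\end{cases}$$
$$\psi=\frac{|Z|}{2}+W(S,Z),\qquad \phi=\frac13\Big(\psi+\sum_vg_v\Big).$$
Assign to one vertex of cluster $v$ the term
$$\tfrac13\big(\tfrac12\mathbf 1_{v\in Z}+\mathbf 1_{v\in S}W(v,Z)+g_v\big)\in[0,1].$$
This shows that $\phi$ has type $(q,r)$ with $r=2\Delta(R+1)$. It vanishes when $Z$ is empty.

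Moving $v$ from $S$ to $Z$ changes $\psi$ by
$$\tfrac12+W(v,S\setminus\{v\})-W(v,Z\setminus\{v\}), \tag{6}$$
which is at most $3/2$ in absolute value. So whenever a move changes $g_v$, it changes $\phi$ strictly in the same direction.

*Step 3: the descent.* Call $v$ *bad* if $a_v\in J$ or $b_v\in J$ in the starting solution. Clusters are bad independently, each with probability at most $p$.

Suppose that neither $a_v$ nor $b_v$ is in $J$. Then changing $b_v$ does not alter the cost, and moving $a_v$ into $J$ does not lower it. So a cluster that is not bad keeps both values outside $J$. It ends in $S$, since otherwise setting $a_v=0$ would be an improvement.

At the final solution every $g_v$ is zero, for the same reason. For $v\in Z$, setting $a_v=0$ is not an improvement, so (6) gives $W(v,Z)\ge1/2$. A connected component $A$ of $\Gamma[Z]$ satisfies $Z\cap\bar A=A$, so (5) forces $|A|>Dm$.

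Thus each $v\in Z$ lies in a connected set of $m$ bad clusters. By Lemma 3,
$$\Pr(v\in Z)\le(D^2p)^m\le4^{-m}.$$
The final cost is at most $|Z|/2$, which proves (i).

*Step 4: annealing at one cluster.* Group the sweeps into *epochs* of $\Lambda$ consecutive sweeps. It suffices to control the first $t$ epochs. Let $S_i$ be the set of clusters that belong to $S$ at some time during epoch $i$. Call $v$ *faulty* for epoch $i$ if either of the following occurs:

- during epoch $i-1$ or $i$, the value $0$ is proposed for $a_v$, or is the value of $a_v$ in one of the samples $\xi_j$;
- $i\ge2$, and epoch $i-1$ contains no sweep in which $b_v$ and $a_v$ receive exactly one proposal each, in that order, both with values in $J$.

The first event has probability at most $4\Lambda/q$. A given sweep is of the described kind with probability $e^{-2}\delta^2/2\ge\delta^2/15$. Hence $v$ is faulty with probability at most $p$. These events do not depend on the rule, and for fixed $i$ they are independent across clusters.

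We claim that
$$\text{if } v\in S_i \text{ is not faulty for epoch } i,\quad\text{then } i\ge2 \text{ and } W(v,S_{i-1})\ge\tfrac14. \tag{7}$$
Indeed, no proposal or restart sets $a_v$ to $0$ during epochs $i-1$ and $i$. Hence $i\ge2$, and $a_v=0$ throughout epoch $i-1$.

That epoch contains a sweep of the described kind. The proposal for $b_v$ leaves the cost unchanged, so it is accepted. The proposal for $a_v$ then leaves $g_v=0$. It is rejected, so it must increase $\psi$. By (6), $W(v,S)>1/4$ at that moment. This proves (7).

*Step 5: annealing on the whole graph.* A *patch* is a connected set $Y$ in $\Gamma$ with $m\le|Y|\le Dm$. Call it *crowded* in epoch $i$ if $|Y\cap S_i|\ge|Y|/2$. Call it *noisy* in epoch $i$ if more than a quarter of its clusters are faulty for that epoch. By Lemma 3, a given cluster lies in a noisy patch of a given epoch with probability at most
$$\sum_{j\ge m}D^{2j}\,2^j\,p^{j/4}=\sum_{j\ge m}4^{-j}\le2\cdot4^{-m}. \tag{8}$$

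Suppose that $Y$ is crowded but not noisy in epoch $i$. Let $A$ be the set of non-faulty clusters in $Y\cap S_i$, so that $|A|\ge|Y|/4$. By (7) and (5), we have $i\ge2$, and the set $B=S_{i-1}\cap\bar A$ satisfies $|B|\ge|Y|$. The set $Y\cup B\subseteq\bar Y$ is connected, and at least half of it lies in $S_{i-1}$. Partition it into patches by Lemma 3. One of these patches is crowded in epoch $i-1$.

Repeating this argument, we must reach a noisy patch by epoch $1$. So if a fixed patch $Y$ is crowded in one of the first $t$ epochs, then in one of those epochs there is a noisy patch within distance $t$ of $Y$ in $\Gamma$. At most $\min\{h,kD^t\}$ clusters lie within that distance. By (8), the probability that $Y$ is ever crowded in these epochs is at most
$$\pi=2t\min\{h,kD^t\}\,4^{-m}.$$

Every component of $\Gamma$ has at least $m$ clusters, so we can fix a partition of all the clusters into patches. By Markov's inequality, with probability at least $1-2\pi$, at least half of the clusters lie in patches that are never crowded. In that case $|Z|\ge N/4$ at all times, and so $\phi\ge N/24\ge n_H/(48\Delta)$. $\square$

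**Lemma 5** *Let $K\ge1$ be an integer. Every connected graph with $n\ge K+1$ vertices and maximum degree at most $\Delta$ carries a local problem of type $(2,\Delta(K+1))$ with the following properties, where $a>0$ depends only on $\Delta$ and $K$.*

*(i) $\mathcal{RRS}(k)$ reaches excess at most $an/2$ with probability at most $ke^{-an/8}$.*

*(ii) For all $t$, $\mathcal{SA}$ has $E\phi(X_t)-\phi^*\ge an\exp\big(-\Delta(K+1)\sum_ie^{-K/T_i}\big)$.*

**Proof:** Put $\ell=\Delta(K+1)$. By Lemma 3, partition the graph into connected blocks with sizes in $[K+1,\ell]$. A block costs $0$ if all its values are zero, $1$ if all are one, and $K+1$ otherwise. Its vertices share this cost equally.

Blocks start at all ones independently. The expected number that do is at least $an$, where $a=2^{-\ell}/\ell$. A descent never changes such a block, so (i) follows from the Chernoff bound and a union bound over the starts. Annealing leaves the all-ones state of a block at rate at most $\ell e^{-K/T_i}$ during sweep $i$, which gives (ii). $\square$

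We now come to the main result.

**Theorem 1** *Let $G$ have $n$ vertices and maximum degree at most $\Delta$. Let $\varepsilon\in(0,1)$ and $\kappa=\kappa_G(\varepsilon)$.*

*(a) For each type $(q,r)$ there is a constant $C=C(\Delta,q,r,\varepsilon)$ with the following property. On every local problem of that type on $G$, $\mathcal{SA}$ at the constant temperature $\varepsilon$ satisfies*
$$E\phi(X_t)-\phi^*\le(2M^2+4\log q+1)\,\varepsilon n\qquad\text{for all integers } t\ge e^{C\kappa}.$$

*(b) There are positive constants $q,r,c,\gamma,\kappa_0$, depending only on $\Delta$ and $\varepsilon$, with the following property. If $\kappa\ge\kappa_0$, then $G$ carries a local problem of type $(q,r)$ on which:*

- *one descent has expected excess at most $ne^{-c\kappa}$, and finds an optimum with probability at least $1-ne^{-c\kappa}$;*
- *for every rule, $\mathcal{GSA}$ $\gamma$-succeeds within $e^{c\kappa}$ sweeps with probability at most $e^{-c\kappa}$.*

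**Proof:** Part (a) is Lemma 2 with $k=\kappa$, $w=\Delta\kappa$ and $s=1$.

For (b), take the constants of Lemma 4 for $\eta=\varepsilon/4$. Put $k=\kappa-1$ and $K=\lfloor2^{c_1k}\rfloor$. We take $\kappa_0$ large, so that in particular $K\ge k\ge k_1$. Let $t\le2^{c_1k/3}$.

To *peel* a graph at size $j$, repeatedly remove a nonempty set $U$ of at most $j$ vertices that has fewer than $\eta|U|$ edges to the other remaining vertices. This cuts at most $\varepsilon n/4$ edges in all. The remainder $H$ satisfies the expansion hypothesis of Lemma 4 at size $j$. We distinguish two cases.

*Case 1: $\kappa_G(\varepsilon/2)\le K$.* Delete at most $\varepsilon n/2$ edges so that all components have at most $K$ vertices, and then peel at size $k$. The remainder $H$ has more than $\varepsilon n/4$ edges. Otherwise the peeled sets and the single vertices of $H$ would form a partition showing that $\kappa_G(\varepsilon)\le k$. With $h=K$, the probability in Lemma 4(ii) is at most
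$$4tK\,4^{-c_1k}\le2^{-c_1k/3}.$$

*Case 2: $\kappa_G(\varepsilon/2)>K$.* Peel $G$ at size $K$. Again $H$ has more than $\varepsilon n/4$ edges, since otherwise $\kappa_G(\varepsilon/2)\le K$. Apply Lemma 4 with $K$ in place of $k$. Since $t\le\sqrt K$, the probability in Lemma 4(ii) is at most
$$4K^{3/2}D^{\sqrt K}4^{-c_1K}\le2^{-c_1k/3}.$$

In both cases $n_H\ge\varepsilon n/(2\Delta)$. A local problem on the subgraph $H$ is a local problem of the same type on $G$. Both assertions of (b) now follow from Lemma 4, with $\gamma=\varepsilon/(100\Delta^2)$ and $c$ small enough. $\square$

The problem in (b) has ties, which annealing crosses and a descent does not. Some such feature is needed in a statement about all rules: without ties, the rule that rejects every uphill move is itself a descent.

For any one schedule of positive temperatures, the ties can be removed. Add $\zeta\sum_v\chi(x_v)$ to the cost and rescale, where $\chi\ge0$ is injective, vanishes at $0$, and is larger on $J$ than off $J$. For small $\zeta$, Step 3 still applies, because moves into $J$ that were neutral become uphill. The law of annealing over a finite time converges to the unperturbed law as $\zeta\to0$.

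**Theorem 2** *Let $\mathcal G$ be a class of graphs of bounded degree, and let $f(n)\ge1$. The following are equivalent. Implied constants may depend on $\mathcal G$, on $\varepsilon$ and on the type, but not on the graph or the costs.*

*(a) For every $\varepsilon>0$, $\kappa_G(\varepsilon)=O(f(n))$ on $\mathcal G$.*

*(b) For every type and every $\varepsilon>0$, $\mathcal{SA}$ at some constant temperature has expected excess at most $\varepsilon n$ after $e^{O(f(n))}$ sweeps, on every local problem of that type over $\mathcal G$.*

*(c) For every type, every $\varepsilon>0$ and every local problem of that type over $\mathcal G$, some rule has the following property. With probability at least $1/2$, within $e^{O(f(n))}$ sweeps, $\mathcal{GSA}$ visits a solution whose cost is at most $\varepsilon n$ above the expected final cost of one descent.*

**Proof:** Theorem 1(a), applied with a smaller $\varepsilon$, shows that (a) implies (b). Markov's inequality shows that (b) implies (c).

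Suppose that (a) fails for some $\varepsilon_0$, which we may take less than $1$. Choose graphs in $\mathcal G$ with $\kappa_G(\varepsilon_0)/f(n)\to\infty$. Theorem 1(b) gives problems of one fixed type on these graphs. For all but finitely many of them, one descent has expected excess at most $\gamma n/2$, while no rule $\gamma$-succeeds with probability $1/2$ in $e^{O(f(n))}$ sweeps. So (c) fails for $\varepsilon=\gamma/2$. $\square$

The choice $f=1$ gives linear time, and $f(n)=1+\log n$ gives polynomial time. For example, annealing with single flips is a linear-time approximation scheme for maximum cut on every bounded-degree class that excludes a minor.

Call a schedule *universal* for $\mathcal G$ if, for every type, $(E\phi(X_t)-\phi^*)/n\to0$ as the integer $t$ tends to infinity, uniformly over all local problems of that type over $\mathcal G$.

**Theorem 3** *Let $\mathcal G$ be a class of connected graphs of bounded degree and unbounded order. A nonincreasing schedule is universal for $\mathcal G$ if and only if $\mathcal G$ is hyperfinite, $T_i\to0$, and*
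$$\sum_{i=1}^\infty e^{-K/T_i}=\infty\qquad\text{for every } K>0. \tag{9}$$

**Proof:** Assume the three conditions. Given $\varepsilon$, apply Lemma 2 with $k=\sup_{G\in\mathcal G}\kappa_G(\varepsilon)$, with $w=\Delta k$, and with $s$ such that $T_s\le\varepsilon$. Since $T\ge e^{-1/T}$, condition (9) gives $\sum_i\rho(T_i)=\infty$. The right side of (2) therefore tends to a limit that is $O(\varepsilon)$, uniformly over the problems of the given type.

Conversely, hyperfiniteness is necessary by Theorem 2, and (9) is necessary by Lemma 5(ii). Finally, suppose that $T_i\ge T>0$ for all $i$. Take $q=2$ and $\phi(x)=\sum_vx_v$. Each variable then equals one with probability at least $1/(1+e^{1/T})$ at all times, so the schedule is not universal. $\square$

Condition (9) is Hajek's condition [8], imposed for every finite depth. Hajek's theorem involves the depth of the deepest local minimum, which can grow with $n$. Theorem 3 shows that depths growing with $n$ can be ignored, for approximation, precisely on hyperfinite classes. On such a class, $T_i=(\log(i+1))^{-a}$ is universal for every $a\in(0,1)$. The schedule $c/\log(i+1)$ is not universal for any fixed $c$.

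**Corollary 1** *Let $\mathcal G$ be a hyperfinite class as in Theorem 3, and fix a universal schedule. There are constants $\varepsilon,c,t_0>0$ such that every $G\in\mathcal G$ with $n\ge2$ carries a local problem of type $(2,2\Delta)$ with the following property. $\mathcal{SA}$ $\varepsilon$-succeeds with probability at least $1/2$ within $t_0$ sweeps, whereas $\mathcal{RRS}$ needs at least $e^{cn}/2$ starts to do so.*

**Proof:** Use Lemma 5(i) with $K=1$, together with Theorem 3 and Markov's inequality. $\square$

The constants in Theorem 1 depend on $\varepsilon$. On grids with large alphabets, the dependence of the running time on the accuracy can be determined up to a constant factor in the exponent.

**Theorem 4** *For each $d\ge1$ there is a constant $C$ with the following property. Let $L\ge2$ be even, and let $G$ be a $d$-dimensional cubical grid of side at least $L$.*

*(a) On every problem of type $(q,1)$, $\mathcal{SA}$ at temperature $1/(L\log q)$ has expected excess at most $Cn/L$ after $q^{CL^d}$ sweeps.*

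*(b) If $q\ge(100dL^d)^4$, there is a problem of type $(q,1)$ on which every nonincreasing schedule has expected excess at least $n/(CL)$ at every time $t\le q^{L^d}$.*

**Proof:** (a) Partition the grid into boxes of side at most $L$, cutting at most $dn/L$ edges. Order each box lexicographically. An initial segment meets each axis-parallel line in an interval, so we may take $w=2dL^{d-1}$. Now apply Lemma 2.

(b) Put $N=L^d$ and $\theta=1/(16L)$, and choose at least $n/(2L)^d$ disjoint boxes of side $L$. In each box, let $S$ be the set of vertices with value $0$. Let $\partial S$ be the set of edges of the box with exactly one end in $S$, and put
$$\psi=|\partial S|-\theta|S|.$$
The box costs $(\psi+\theta N)/(2d)$. The sum of these costs has type $(q,1)$ and minimum $0$. The boxes evolve independently. After rescaling the temperatures, we may therefore study one box with cost $\psi$.

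Join each ordered pair of vertices by the path that corrects the coordinates in order. Each edge is used at most $L^{d+1}/2$ times. So $|S|=N/2$ implies $|\partial S|\ge L^{d-1}$, and hence $\psi\ge\lambda$, where $\lambda=L^{d-1}/2$.

Let $T^\circ=2\theta/\log q$, and let $\sigma\in[0,\infty]$ be the number of sweeps with temperature above $T^\circ$.

*Up to time $\sigma$.* The free energy is nonincreasing, and the initial mean of $\psi$ is at most $2dN/q$. So the current law $\mu$ satisfies
$$E_\mu\psi+T^\circ\mathrm{KL}(\mu)\le2dN/q .$$
The variational formula for relative entropy, applied to the function $\frac34|S|\log q$, gives
$$\mathrm{KL}(\mu)\ge\tfrac34E_\mu|S|\log q-Nq^{-1/4}.$$
Since $\psi\ge-\theta|S|$, it follows that
$$E_\mu|S|\le\frac{4dN}{\theta q}+\frac{4N}{q^{1/4}\log q}\le\frac1{10}.$$
Thus at any given time up to $\sigma$, the set $S$ is empty with probability at least $9/10$.

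*After time $\sigma$.* Condition on a state at time $\sigma$ in which $S$ is empty. Kill the process when it leaves the set $\mathcal A=\{\psi<\lambda,\ |S|<N/2\}$. The law $\nu$ of the killed process satisfies
$$\nu(x)\le e^{-\lambda/T^\circ}e^{(\lambda-\psi(x))/T}\qquad(x\in\mathcal A),$$
where $T$ is the current temperature. Indeed, the bound holds initially. It is preserved within a sweep, because its right side is a stationary measure for the process without killing. Its right side increases on $\mathcal A$ when $T$ is lowered.

Every exit from $\mathcal A$ leads to a state with $\psi\ge\lambda$. So each of the at most $q^{N+1}N$ exit moves carries a flow of at most $q^{-1}e^{-\lambda/T^\circ}=q^{-1-4N}$. The probability of an exit by time $q^N$ is therefore at most $Nq^{-2N}\le1/10$.

At any time $t\le q^N$, each box thus has $|S|<N/2$ with probability at least $4/5$. It then costs at least $\theta N/(4d)$. Summing over the boxes gives an expected excess of at least $n/(80d2^dL)$. $\square$

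Finally, restarts attain the guarantee of Theorem 1(a) once they are confined to small sets. At each step, choose a connected set of at most $k=\kappa_G(\varepsilon)$ vertices uniformly at random, redraw its values, and keep the result unless the cost increases. There are at most $n\Delta^{2k}$ such sets. By (1), applied with connected blocks, each step lowers the cost in expectation by at least
$$\frac{\phi(x)-\phi^*-2M^2\varepsilon n}{n(\Delta^2q)^k}.$$
By Theorem 2, whenever annealing approximates all local problems over a bounded-degree class in linear or polynomial time, these local restarts do so as well.
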